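\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bA}{\mathbf A}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bW}{\mathbf W}

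\title{Affine Identifiability of Nonlinear CCA\\ Without Polynomial Expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Han, Matthes and Shen that nonlinear Canonical Correlation Analysis (CCA) recovers jointly Gaussian latents up to an affine map whenever the canonical correlations satisfy $\rho_d>\rho_1^2$. Earlier arguments diagonalize the objective in the Hermite basis and then analyze equality in a trace inequality. Both steps can be dropped. Replacing one coordinate of an optimal pair shows that every learned correlation is at least $\rho_d$ and gives a regression equation for that coordinate. Iterating this equation and differentiating twice shows that the coordinate has zero Hessian. The proof covers the full theorem, with measurable generators and square-integrable encoders, and uses no basis, series expansion or operator spectral theory.
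\end{abstract}

\section{INTRODUCTION}

A learned representation is identifiable when the training objective determines it, as a function of the latent factors, up to a small group of transformations. Canonical Correlation Analysis (CCA) \citep{hotelling1936} and its nonlinear versions \citep{andrew2013} train two encoders by maximizing the correlation between their whitened outputs. \citet[Theorem~1]{han2026a} proved that this objective identifies jointly Gaussian latents up to affine maps, under arbitrary injective mixing, if the weakest canonical correlation exceeds the square of the strongest.

Their proof determines the entire spectrum of the problem. It expands the Gaussian density by Mehler's formula, tensorizes the expansion, writes the encoders in the complete Hermite basis, and characterizes equality in a nuclear-norm bound for matrices with infinitely many columns. The conclusion, however, involves only linear functions, and the hypothesis involves only two numbers. This suggests a question: \textit{Can one see that an optimal encoder is affine without computing the spectrum?}

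We show that one can. Instead of bounding the objective from above over all encoders, we bound each correlation of a given maximizer from below. The contributions are:
\begin{enumerate}
\item A one-coordinate exchange argument, which shows that each coordinate of an optimal pair satisfies a regression equation with coefficient at least $\rho_d$ (Lemma~\ref{lem:exchange}).
\item A calculus argument, which shows that solutions of this equation with coefficient above $\rho_1^2$ are affine (Lemma~\ref{lem:affine}). The two lemmas give the theorem (Theorem~\ref{thm:main}).
\item A derivation of the non-Gaussian extension of \citet{han2026a} from the same exchange argument (Proposition~\ref{prop:lancaster}).
\end{enumerate}

\section{RELATED WORK}

\paragraph{Identifiability from Gaussian Pairs.}
The general arguments known to us all pass through the Hermite basis. \citet{han2026b} use it to treat more than two views. \citet{klindt2026} obtain the Hermite eigenvalues from the generating function and prove linear recovery for a shared encoder with equal correlations. They also give a Dirichlet-energy proof for the regime in which the correlation tends to one. For unequal correlations, \citet{wang2026} combine Mehler's formula with eigenvalue interlacing and reach the threshold $\rho_d>\rho_1^2$ for a shared encoder and a predictive loss. The shortest earlier route to Theorem~\ref{thm:main} that we know has the same form: identify the optimal encoders with the leading singular functions of the conditional expectation operator \citep{lancaster1958,michaeli2016}, and read these off from the Hermite basis.

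\paragraph{Maximal Correlation and Gaussian Averaging.}
That linear functions attain the largest correlation of a Gaussian pair goes back to \citet{gebelein1941} and \citet{lancaster1957}. This does not control the other $d-1$ coordinates, which compete with nonlinear functions of the first. The ingredients of our proof are also classical. The regression equations in Lemma~\ref{lem:exchange} are the stationarity conditions of maximal correlation \citep{renyi1959,breiman1985}, and its dimension count is the one in the Courant--Fischer theorem \citep[Section~4.2]{horn2013}. Lemma~\ref{lem:affine} adapts an idea of \citet{metafune2002}, who show that Ornstein--Uhlenbeck eigenfunctions are polynomials because high derivatives of the semigroup decay too fast. We prove what we need of each. Our contribution is to combine them so that neither the Hermite basis nor a global bound on the objective is required.

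\section{CANONICAL CORRELATION ANALYSIS FOR AFFINE RECOVERY}

\paragraph{Notations.}
Vectors and matrices are set in bold, and a prime marks the second view. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_*$ for the sum of singular values, and $\|p\|_2=(\E p^2)^{1/2}$. A random vector is \emph{white} if it has mean zero and identity covariance. Identities between random variables hold almost surely. The setting is that of \citet{han2026a}, with $d$ the common dimension of the sources and the representations.

\subsection{Data Generating Process}

The observations are $\bx=\bg(\bs)$ and $\bx'=\bg'(\bs')$. Here $\bs,\bs'$ are latent vectors in $\R^d$, and $\bg,\bg'$ are injective Borel maps between standard Borel spaces.

\begin{assumption}[Gaussian Latents]\label{as:gauss}
The pair $(\bs,\bs')$ is jointly Gaussian, with means $\bm\mu,\bm\mu'$ and positive definite marginal covariances $\bm\Sigma,\bm\Sigma'$. For the whitened latents
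\[
\bu:=\bm\Sigma^{-1/2}(\bs-\bm\mu),\qquad \bv:=(\bm\Sigma')^{-1/2}(\bs'-\bm\mu'),
\]
the matrix $\bK:=\E[\bu\bv^\top]$ has singular values $1>\rho_1\ge\dots\ge\rho_d>0$.
\end{assumption}

The residual $\bv-\bK^\top\bu$ is uncorrelated with $\bu$, hence independent of it, and likewise with the views exchanged. Thus
\begin{equation}\label{eq:cond}
\bv\mid\bu\sim\mathcal N(\bK^\top\bu,\ \bI-\bK^\top\bK),\qquad
\bu\mid\bv\sim\mathcal N(\bK\bv,\ \bI-\bK\bK^\top).
\end{equation}

\subsection{Canonical Correlation Analysis}

\begin{assumption}[Dense Whitened Encoders]\label{as:class}
A class $\mathcal H$ of base encoders is dense in $L^2(P_{\bx};\R^d)$. The whitened class $\tilde{\mathcal F}$ consists of all maps $\bW(\bff-\E\bff(\bx))$ with $\bff\in\mathcal H$, $\bW\in\mathrm{GL}(d)$ and $\bW\Cov(\bff(\bx))\bW^\top=\bI$. The classes $\mathcal H'$ and $\tilde{\mathcal F}'$ of the second view satisfy the same conditions.
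\end{assumption}

\citet{han2026a} fix one whitening matrix for each $\bff$ and require closure under $O(d)$. This gives the same class, since any two whitening matrices differ by an orthogonal left factor.

\paragraph{Population Objective.}
For white vectors $\bz,\bz'$ in $\R^d$, put $J(\bz,\bz'):=\|\E[\bz\bz'^\top]\|_*$. Nonlinear CCA solves
\begin{equation}\label{eq:cca}
\max_{\tilde\bff\in\tilde{\mathcal F},\ \tilde\bff'\in\tilde{\mathcal F}'}
J\big(\tilde\bff(\bx),\tilde\bff'(\bx')\big).
\end{equation}

\subsection{Population Affine Identifiability}

Call a pair $(\bz,\bz')$ of white vectors in $\R^d$ \emph{feasible} if $\bz$ is a Borel function of $\bu$ and $\bz'$ is a Borel function of $\bv$. Call it \emph{optimal} if it maximizes $J$ among feasible pairs. The first step removes the generators and the encoder classes, in the same way as \citet{han2026a}.

\begin{proposition}[Reduction to the Latents]\label{prop:reduce}
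Under Assumption~\ref{as:class}, if $(\tilde\bff,\tilde\bff')$ solves \eqref{eq:cca}, then $(\tilde\bff(\bx),\tilde\bff'(\bx'))$ is an optimal pair.
\end{proposition}

\begin{proof}[Proof sketch]
Every feasible pair is an $L^2$ limit of outputs of whitened encoders. The full proof is in Appendix~\ref{app:reduce}.
\end{proof}

\begin{assumption}[First-Order Dominance]\label{as:gap}
The canonical correlations satisfy $\rho_d>\rho_1^2$.
\end{assumption}

\begin{theorem}[Population Affine Identifiability; \citealp{han2026a}]\label{thm:main}
Under Assumptions~\ref{as:gauss}--\ref{as:gap}, for every maximizer $(\tilde\bff,\tilde\bff')$ of \eqref{eq:cca} there are $\bQ,\bQ'\in O(d)$ such that
\[
\tilde\bff(\bg(\bs))=\bQ\,\bm\Sigma^{-1/2}(\bs-\bm\mu),\qquad
\tilde\bff'(\bg'(\bs'))=\bQ'(\bm\Sigma')^{-1/2}(\bs'-\bm\mu').
\]
The outputs of the underlying base encoders are therefore invertible affine functions of $\bs$ and $\bs'$.
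\end{theorem}

\begin{proof}[Proof sketch]
Rotate the outputs $\bz,\bz'$ so that their cross-covariance is $\diag(\sigma_1,\dots,\sigma_d)$. No replacement of the $i$-th coordinate pair can improve the objective. Trying a conditional expectation gives $\E[z_i'\mid\bu]=\sigma_iz_i$ and $\E[z_i\mid\bv]=\sigma_iz_i'$. Trying a linear function gives $\sigma_i\ge\rho_d$. Now condition back and forth $n$ times. This multiplies $z_i$ by $\sigma_i^{2n}$, while the resulting Gaussian average depends on its starting point only through a linear map of norm $\rho_1^{2n}$. By the chain rule, the Hessian of $z_i$ is $O(\rho_1^{4n}/\sigma_i^{2n})$, which tends to zero. The full proof is in Appendix~\ref{app:main}.
\end{proof}

Each side of Assumption~\ref{as:gap} thus has its own origin. A linear replacement always earns at least $\rho_d$, and each of the two derivatives costs a factor $\rho_1$.

\section{CONCLUSION}

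Affine identifiability of nonlinear CCA follows from two facts about a single coordinate of an optimal pair: its correlation is at least $\rho_d$, and it must be affine once its correlation exceeds $\rho_1^2$. The first needs only a linear regression between the views, and the second needs only the Gaussian conditional density. The Hermite expansion remains useful for questions outside the theorem, such as which nonlinear features are selected when dominance fails. We do not revisit the finite-sample analysis of \citet{han2026a}.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section{OVERVIEW OF THE SUPPLEMENTARY MATERIAL}

Appendix~\ref{app:proofs} is the complete proof of Theorem~\ref{thm:main}. It does not depend on Appendix~\ref{app:remarks}, which discusses existence of maximizers, or on Appendix~\ref{app:lancaster}, which treats non-Gaussian priors.

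\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:reduce}}\label{app:reduce}

\begin{proof}
An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image \citep[Corollary~15.2]{kechris1995}. So the Borel functions of $\bx$ and the Borel functions of $\bu$ are the same random variables. Given a feasible pair $(\bz,\bz')$, density therefore provides $\bff_n\in\mathcal H$ with $\bff_n(\bx)\to\bz$ in $L^2$. The means $\mathbf m_n$ of $\bff_n(\bx)$ tend to $\mathbf 0$ and the covariances $\mathbf C_n$ tend to $\bI$. Hence $\mathbf C_n^{-1/2}(\bff_n-\mathbf m_n)$ lies in $\tilde{\mathcal F}$ for large $n$, and its output also tends to $\bz$. Approximate $\bz'$ in the same way. The cross-covariances converge by Cauchy--Schwarz, so $J(\bz,\bz')$ is at most the maximum in \eqref{eq:cca}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

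\begin{lemma}[One-coordinate exchange]\label{lem:exchange}
Let $\bu,\bv$ be white vectors in $\R^d$ with $\E[\bv\mid\bu]=\bK^\top\bu$, and let $\rho_d$ be the least singular value of $\bK$. If $(\bz,\bz')$ is optimal and $\E[\bz\bz'^\top]=\diag(\sigma_1,\dots,\sigma_d)$ with all $\sigma_i\ge0$, then for every $i$,
\[
\E[z_i'\mid\bu]=\sigma_iz_i,\qquad \E[z_i\mid\bv]=\sigma_iz_i',\qquad \sigma_i\ge\rho_d.
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $q$ be a centered, unit-variance function of $\bv$ that is uncorrelated with $z_j$ and $z_j'$ for all $j\ne i$, and put $p=\E[q\mid\bu]$. We claim that
\begin{equation}\label{eq:exchange}
\|p\|_2\le\sigma_i.
\end{equation}
We may assume $p\ne0$. Since $p$ is centered and $\E[pz_j]=\E[qz_j]=0$ for $j\ne i$, replacing $(z_i,z_i')$ by $(p/\|p\|_2,\,q)$ gives a feasible pair. As $\E[pq]=\|p\|_2^2$, its cross-covariance has trace $\|p\|_2+\sum_{j\ne i}\sigma_j$. The trace is at most the nuclear norm, which by optimality is at most $\sum_j\sigma_j$. This proves \eqref{eq:exchange}.

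First take $q=z_i'$. Then $\E[pz_i]=\sigma_i$, so $\|p-\sigma_iz_i\|_2^2=\|p\|_2^2-\sigma_i^2\le0$. This is the first identity. The same argument with the views exchanged gives the second, and both hold for every index.

Next take $q=\bb^\top\bv$, where $\bb\in\R^d$ is a unit vector solving the $d-1$ homogeneous linear equations $\E[(\bb^\top\bv)z_j']=0$, $j\ne i$. By the second identity, $\E[qz_j]=\sigma_j\E[qz_j']=0$ for $j\ne i$, so \eqref{eq:exchange} applies. Here $p=(\bK\bb)^\top\bu$, and therefore $\sigma_i\ge\|\bK\bb\|\ge\rho_d$.
\end{proof}

\begin{lemma}[Vanishing of the Hessian]\label{lem:affine}
Under Assumption~\ref{as:gauss}, let $h(\bu)$ and $h'(\bv)$ be square-integrable scalars with
\[
\E[h'(\bv)\mid\bu]=\sigma h(\bu),\qquad \E[h(\bu)\mid\bv]=\sigma h'(\bv).
\]
If $\sigma>\rho_1^2$, then $h$ and $h'$ agree almost everywhere with affine functions.
\end{lemma}

\begin{proof}
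By symmetry it suffices to treat $h$. Put $\bA=\bK\bK^\top$, so that $\|\bA\|=\rho_1^2$. Starting from $\bu=\ba$, draw $\bv$ and then a new $\bu$ according to \eqref{eq:cond}. The result is Gaussian with mean $\bA\ba$ and covariance $\bK(\bI-\bK^\top\bK)\bK^\top+\bI-\bA=\bI-\bA^2$. After $n$ such round trips the law is $\mathcal N(\bA^n\ba,\bI-\bA^{2n})$. Let $\varphi_n$ be the density of $\mathcal N(\mathbf 0,\bI-\bA^{2n})$. Applying each hypothesis $n$ times gives, for almost every $\ba$,
\begin{equation}\label{eq:average}
\sigma^{2n}h(\ba)=\int h(\by)\,\varphi_n(\by-\bA^n\ba)\,d\by,\qquad n\ge1.
\end{equation}

Since $(1-\rho_1^4)\bI\preceq\bI-\bA^{2n}\preceq\bI$, the density $\varphi_n(\bw)$ and its first two derivatives are bounded by $C(1+\|\bw\|^2)e^{-\|\bw\|^2/2}$, with $C$ independent of $n$. At $\bw=\by-\bA^n\ba$ with $\|\ba\|\le R$, this is at most
\[
C_R\,(1+\|\by\|^2)\,e^{R\|\by\|}\,e^{-\|\by\|^2/2}.
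\]
The product of this bound with $|h(\by)|$ is integrable, by Cauchy--Schwarz for the standard Gaussian measure. So the right side of \eqref{eq:average} is $C^2$ in $\ba$ and may be differentiated twice under the integral. By the case $n=1$ we may take $h$ to be $C^2$ after changing it on a null set, and then \eqref{eq:average} holds everywhere by continuity. The chain rule gives
\[
\sigma^{2n}\,\nabla^2h(\ba)=\bA^n\left(\int h(\by)\,(\nabla^2\varphi_n)(\by-\bA^n\ba)\,d\by\right)\bA^n.
\]
For fixed $\ba$, the same estimate bounds the integral uniformly in $n$. Hence $\|\nabla^2h(\ba)\|=O\big((\rho_1^2/\sigma)^{2n}\big)$ as $n\to\infty$. Thus $\nabla^2h=\mathbf 0$, and $h$ is affine.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:reduce}, $(\bz,\bz')=(\tilde\bff(\bx),\tilde\bff'(\bx'))$ is optimal. Multiplying $\bz$ and $\bz'$ by orthogonal matrices affects neither optimality nor the conclusion. By the singular value decomposition, we may therefore assume $\E[\bz\bz'^\top]=\diag(\sigma_1,\dots,\sigma_d)$ with $\sigma_i\ge0$. Lemma~\ref{lem:exchange} shows that each $(z_i,z_i')$ satisfies the hypotheses of Lemma~\ref{lem:affine}, with $\sigma_i\ge\rho_d>\rho_1^2$. So $\bz$ and $\bz'$ are affine in $\bu$ and $\bv$. Being centered, they have the form $\bz=\bQ\bu$ and $\bz'=\bQ'\bv$. Being white, they satisfy $\bQ\bQ^\top=\bQ'\bQ'^\top=\bI$.

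Finally, if $\tilde\bff=\bW(\bff-\E\bff(\bx))$, then $\bff(\bg(\bs))=\bW^{-1}\bQ\bm\Sigma^{-1/2}(\bs-\bm\mu)+\E\bff(\bx)$ is an invertible affine function of $\bs$. The second view is identical.
\end{proof}

\section{Further Remarks}\label{app:remarks}

\begin{remark}[Existence of maximizers]
Theorem~\ref{thm:main} describes maximizers and does not assert that a given dense class contains one. An optimal feasible pair does always exist, and this too can be seen without an expansion.

The covariance of $(\bu,\bv)$ has eigenvalues $1\pm\rho_i\in(0,2)$, so its density with respect to $P_{\bu}\otimes P_{\bv}$ lies in $L^2(P_{\bu}\otimes P_{\bv})$. Conditional expectation between the views is therefore a Hilbert--Schmidt operator, and cross-covariances converge along weakly convergent sequences of pairs. A weak subsequential limit $(\bz,\bz')$ of a maximizing sequence is thus centered, has marginal covariances $\preceq\bI$, and satisfies $\|\E[\bz\bz'^\top]\|_*=\sup J$. Choose $d$ centered orthonormal functions of $\bu$ whose span contains the coordinates of $\bz$, and likewise for $\bz'$. This gives $\bz=\mathbf D\bw$ and $\bz'=\mathbf D'\bw'$ with $(\bw,\bw')$ feasible and $\|\mathbf D\|,\|\mathbf D'\|\le1$. Contractions do not increase the nuclear norm, so $(\bw,\bw')$ is optimal.

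Under Assumption~\ref{as:gap}, the proof above shows that this pair is $(\bQ\bu,\bQ'\bv)$. Hence the supremum in \eqref{eq:cca} is $\sum_i\rho_i$, and it is attained exactly when the whitened classes can output $\bu$ and $\bv$.
\end{remark}

\section{Proof for the Non-Gaussian Priors}\label{app:lancaster}

For Poisson, negative binomial, gamma and hypergeometric latents, \citet{han2026a} take a diagonal polynomial expansion with dominant first-order coefficients as a hypothesis. After standardizing the coordinates and enumerating the product basis, their setting is a case of the following one.

\begin{proposition}[Lancaster priors]\label{prop:lancaster}
Let the whitened latents $\bu,\bv$ have a common law $P$. Let $\Psi_0=1,\Psi_1,\Psi_2,\dots$ be a finite or countable orthonormal basis of $L^2(P)$ in which $\Psi_1,\dots,\Psi_d$ are the coordinate functions. Suppose that $\E[\Psi_k(\bu)\Psi_l(\bv)]=\lambda_k\delta_{kl}$, and that $|\lambda_k|<\min_{1\le j\le d}|\lambda_j|$ for all $k>d$. Then, under Assumption~\ref{as:class}, the conclusion of Theorem~\ref{thm:main} holds.
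\end{proposition}

\begin{proof}
Completeness gives $\E[\Psi_k(\bv)\mid\bu]=\lambda_k\Psi_k(\bu)$, and likewise with the views exchanged. So Lemma~\ref{lem:exchange} applies with $\bK=\diag(\lambda_1,\dots,\lambda_d)$. Proposition~\ref{prop:reduce} did not use Gaussianity, and it remains only to replace Lemma~\ref{lem:affine}. Put $\alpha_k=\E[z_i\Psi_k(\bu)]$ and $\beta_k=\E[z_i'\Psi_k(\bv)]$. The two identities of Lemma~\ref{lem:exchange} give $\sigma_i\alpha_k=\lambda_k\beta_k$ and $\sigma_i\beta_k=\lambda_k\alpha_k$. For $k>d$ we have $|\lambda_k|<\rho_d\le\sigma_i$, which forces $\alpha_k=\beta_k=0$. Hence $z_i$ and $z_i'$ are affine, and the proof of Theorem~\ref{thm:main} finishes as before.
\end{proof}

\end{document}
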